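# A three-quarters law for information propagation through heterogeneous threshold neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Converting a population's input into spikes discards stimulus information, and the amount discarded depends on how the input noise is correlated. Pure differential correlations are expected to make the loss very small, but they leave no room for realistic single-cell variability. We ask how small the loss can be when the variance of every cell is prescribed, for instance by a Poisson law, and only the correlations can be chosen. We consider $n$ threshold neurons whose Gaussian input carries Fisher information $I$ and has a locally stimulus-independent covariance. Each cell's signal-to-noise ratio and threshold are drawn from a bounded joint density, with bounded ratios and thresholds spread broadly over the whole line. For a scalar stimulus, no added noise, and $I$ between a constant and $n^2$, we prove that the smallest fraction of linear Fisher information that can be lost is, with high probability, of order $(I/n^2)^{3/4}$. The lower bound covers covariance matrices of every rank. It is attained, up to a constant, by differential correlations plus one further shared mode. For a $d$-dimensional stimulus with isotropic input information, the exponent is $(d+2)/(2d+2)$. Private noise of relative amplitude $\nu$ adds a term $\nu I/n$, until the loss saturates. Without private noise, the optimal loss falls to order $I/n^2$ if the readout may be nonlinear, or if the stimulus is scalar and all cells have the same signal-to-noise ratio.

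## Author Summary

A spike reports only whether a neuron's input crossed a threshold. Many neurons together can report much more, provided that their rounding errors cancel when a downstream cell adds up their spikes. Shared noise can produce this cancellation. In a simple model of spike generation, we determine how far it can go when the variability of the individual cells cannot be changed. The limit comes from diversity: two cells can cancel each other's errors accurately only if they have both similar thresholds and similar sensitivities.

## 1 Introduction

The precision of a population code depends on the correlations in its trial-to-trial variability [1]. Fluctuations that mimic a change in the stimulus, known as differential correlations, play a special role, because no readout can average them away [2].

Zylberberg, Pouget, Latham and Shea-Brown [3] showed that these correlations also have a use. At a fixed level of input information, they maximize the information that survives a noisy linear layer. For a layer of $n$ noiseless threshold neurons, the authors argued, with support from simulations, that pure differential correlations keep the added estimation variance at order $n^{-2}$. They also noted that such codes are unrealistic, since each cell's variance is then tied to the slope of its tuning curve. In their linear analysis they restored Poisson-like variability by adding independent noise. As we will see, after a threshold this repair costs at least order $n^{-1}$.

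Independent noise, however, is only one way to fill up a variance budget. If each cell must have a prescribed variance, can some other pattern of correlations recover $n^{-2}$? If not, what is the best that correlations can do?

Earlier work has optimized correlations at fixed variances within a single layer [4], and has shown that strong correlations can be helpful [5]. Those studies concern the information that a population contains, which we hold fixed. Mathematically, the closest work is on approximation by sums of step functions [6–8]. The sharp lower bounds in [7,8] assume a fixed input dimension and well-separated units. Neither assumption is available here, because the dimension of the noise is part of what we optimize, and randomly drawn cells form clusters.

We find that, in a heterogeneous population, the optimal added variance is of order $n^{-3/2}$ for a scalar stimulus and fixed input information. Two shared noise modes suffice to reach this order, and no number of further modes improves it. We also determine how the optimum depends on the input information, the stimulus dimension and the amount of private noise.

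## 2 Results

### 2.1 Problem formulation: propagation with prescribed variances

We use the dichotomized Gaussian model [9], as in [3]. For a stimulus $s\in\mathbb R^d$ near a reference value $s=0$, the input and output are

$$
x=f(0)+f's+\xi,\qquad y_i=\Theta(x_i+\zeta_i-\theta_i),\qquad i=1,\dots,n. \tag{1}
$$

Here $f'$ is the $n\times d$ matrix of tuning curve slopes, $\Theta$ is the step function, and $\xi$ is zero-mean Gaussian noise with covariance $\Sigma_\xi$. The $\zeta_i$ are zero-mean Gaussian noises, independent of each other and of $\xi$. As in Eq. (3b) of [3], the stimulus acts only through the mean.

The total variance $\sigma_i^2>0$ of the drive $x_i+\zeta_i$ is prescribed. Poisson-like variability corresponds to $\sigma_i^2=f_i(0)$. A fraction $\nu^2$ of this variance comes from $\zeta_i$, where $0\le\nu\le 1/2$. Each cell is then described by its signal-to-noise ratio and its normalized threshold,

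$$
b_i=\frac{\nabla f_i}{\sigma_i}\in\mathbb R^d,\qquad t_i=\frac{\theta_i-f_i(0)}{\sigma_i}.
$$

We call $\Sigma_\xi$ **admissible** if its diagonal entries are $(1-\nu^2)\sigma_i^2$ and the Fisher information in $x$ equals $I\,\mathrm{Id}$. The second condition means that the columns of $f'$ lie in the range of $\Sigma_\xi$ and that $f'^{\,T}\Sigma_\xi^{+}f'=I\,\mathrm{Id}$, where $+$ denotes the pseudoinverse. For a scalar stimulus, it simply fixes the input information at $I$.

Let $\mu(s)$ be the mean of $y$. The linear Fisher information of the output at $s=0$, and the fraction of information lost, are

$$
I_y=\mu'^{\,T}\,\mathrm{Cov}(y)^{+}\mu',\qquad \ell=1-\frac{\operatorname{tr}I_y}{d\,I}. \tag{2}
$$

To model heterogeneity, we draw the pairs $(b_i,t_i)$ independently from a density $p$, and use two hypotheses.

- **(H1)** The density $p$ is bounded, $|b_i|\le B$, and $|t_i|$ has finite mean.
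- **(H2)** There are a $d$-dimensional cube $J$ and a $\kappa>0$ such that $p(b,t)\ge\kappa e^{-t^2/8}$ for all $b\in J$ and all real $t$.

The second hypothesis ensures that the thresholds cover the range of the input. Throughout, we assume $I\ge4B^2$, so that differential correlations account for at most a quarter of any cell's variance. The covariance may be chosen with full knowledge of the population.

### 2.2 The optimal loss follows a three-quarters law

Consider the code that puts all of the spare variance into one shared mode,

$$
\Sigma_\xi=\frac{f'f'^{\,T}}{I}+uu^T,\qquad u_i=\chi_i\,\sigma_i\sqrt{1-\nu^2-|b_i|^2/I}, \tag{3}
$$

where the $\chi_i$ are independent, equally likely signs. The first term is the differential correlation. The second pushes about half of the cells up while pushing the others down. This code does not depend on the thresholds.

**Theorem 1.** *Assume (H1) and (H2), and let*

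$$
\mathcal L=\min\left\{1,\ \Big(\frac{I}{n^2}\Big)^{\frac{d+2}{2d+2}}+\frac{\nu I}{n}\right\}. \tag{4}
$$

*For every $\beta\in(0,1)$ there is a constant $C$, depending only on $\beta$ and on $p,d,B$, with the following property. For all $n\ge d+1$, $I\ge4B^2$ and $0\le\nu\le1/2$, with probability at least $1-\beta$:*

*(a) every admissible covariance has $\ell\ge\mathcal L/C$;*

*(b) the covariance (3) is admissible and has $\ell\le C\mathcal L$.*

*Part (a) does not require (H2).*

For $d=1$, $\nu=0$ and $I\le n^2$, the optimal loss is therefore of order $(I/n^2)^{3/4}$. When $I\ll n^2$, this says that the estimation variance added by spiking, $1/I_y-1/I$, is of order $n^{-3/2}I^{-1/4}$.

The term containing $\nu$ comes from a bound that holds without any heterogeneity.

**Proposition 2.** *Take any population with $|b_i|\le B$ and any admissible covariance. If the correlation matrix of the drives has all its eigenvalues at least $\nu_0^2$, where $0<\nu_0\le1/2$, then $\ell\ge c\min\{1,\nu_0I/n\}$, with $c>0$ depending only on $B$.*

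In particular, suppose $\Sigma_\xi$ is $\epsilon f'f'^{\,T}$ plus a nonnegative diagonal matrix, which is the repair used in [3]. Then $\epsilon\le1/I$, so at least three quarters of each cell's variance is independent, and $\ell\ge c\min\{1,I/n\}$. For $d=1$ and $\nu=0$, such a code starts to lose a fixed fraction of its information by the time $I$ reaches $n$. The code (3), with the same variances, loses a vanishing fraction as long as $I\ll n^2$.

### 2.3 Geometry of the loss

A rough picture explains the exponent; the proof is in Methods. In the space of noise variables, each cell's response is a step across a hyperplane. A linear readout must build a smooth ramp out of these steps.

The threshold $t_i$ fixes the offset of the hyperplane. The vector $\rho_i=b_i/\sqrt I$ fixes its tilt relative to the signal. Correlations can rotate the hyperplane in all other directions, but they cannot change $\rho_i$ or $t_i$. The points $(\rho_i,t_i)$ have typical spacing

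$$
\lambda=(nI^{d/2})^{-1/(d+1)}. \tag{5}
$$

Each step can thus be blended into its neighbors only outside a slab of width about $\lambda$. The readout needs weights of size $\sqrt I/n$, so the $n$ slabs contribute a squared error of about

$$
n\cdot\frac{I}{n^2}\cdot\lambda=\Big(\frac I{n^2}\Big)^{\frac{d+2}{2d+2}}. \tag{6}
$$

Private noise widens each slab to about $\nu$, which gives the other term in (4).

### 2.4 Nonlinear readouts and homogeneous populations escape the law

This picture relies on a linear readout and on diverse signal-to-noise ratios. Both are needed. Define $\ell_{\rm full}$ as in (2), with the full Fisher information of the spike pattern in place of $I_y$. Then $\ell_{\rm full}\le\ell$.

**Theorem 3.** *Let $\nu=0$ and $I\ge4B^2$.*

*(a) For any population with $|b_i|\le B$, every admissible covariance has $\ell_{\rm full}\ge c\min\{1,I/n^2\}$.*

*(b) Under (H1) and (H2), with $n\ge d+1$, the expected value of $\ell_{\rm full}$ for the code (3) is at most $CI/n^2$.*

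*(c) Let $d=1$ and $n\ge2$. Suppose that $b_i=B$ for every cell, and that the $t_i$ are independent with a common density $p(t)\ge\kappa e^{-t^2/8}$. Condition the signs in (3) on not all being equal. Then the code is admissible, and the expected value of the linear loss $\ell$ is at most $CI/n^2$.*

*The positive constants $c$ and $C$ do not depend on $n$ or $I$.*

Parts (a) and (b) are a version, for this model, of the $n^{-2}$ law for consistent reconstruction from quantized measurements [10]. Together with Theorem 1, they show that for $I\ll n^2$ the best code read linearly loses polynomially more than the code (3) read optimally.

## 3 Discussion

We asked how much information correlations can carry through a spike threshold when single-cell variances are fixed. Three conclusions follow.

First, the most useful place for spare variance is, up to a constant factor, a single shared mode. Zylberberg et al. found that noise concentrated slightly away from the signal direction propagates poorly [3]. The mode in (3) is also not aligned with the signal, but its mixed signs allow a linear readout to cancel it after thresholding.

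Second, heterogeneity has a cost. Diverse tuning is known to protect the information contained in a correlated population [11,12]. Here, diversity in signal-to-noise ratio raises the optimal loss from $I/n^2$ to $(I/n^2)^{3/4}$. The lower bounds use only that the drives are jointly Gaussian with the error of the optimal input estimator. They therefore hold for arbitrary feedforward weights and any number of input cells, provided that $b_i$ and $t_i$ describe the total drive to the $n$ output cells. Weights that make those cells homogeneous can evade Theorem 1.

Third, the benefit is sensitive to private noise. For $I\le n^2$, the two terms in (4) cross at $\nu=\lambda$. A population whose cells are shuffled across trials has information of order $n$. Equation (4) shows that a code with $I\gg n$ can propagate with vanishing loss exactly when $I\ll n^2$ and $\nu\ll n/I$. This gives a quantitative form, for threshold neurons, to the caveat about non-redundant codes in [3].

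The exponent $1+1/(d+1)$ of $n$ is familiar from half-space discrepancy [13] and from approximation by step functions in $d+1$ dimensions [6]. The nearest lower bounds are those of Mao and Xu [7] and of Liu, Mao and Xu [8]. For step functions in a fixed dimension, they bound the squared error below by a multiple of $\underline h/n$, where $\underline h$ is the smallest separation between units. For random points in a plane, $\underline h$ is of order $1/n$, so that form of bound gives only $n^{-2}$. Our proof shares their idea of localizing a high-degree component. It differs in giving each cell its own length scale, and in having constants that are independent of the dimension of the noise. These two features yield the sharp order.

Our results have limits. We do not identify the best constants or the exact optimizer. The analysis is local in the stimulus and excludes information carried by changes in the covariance. The upper bounds require an unbounded range of thresholds. Finally, the code (3) has pairwise correlations much stronger than those usually recorded, so it should be regarded as a benchmark for what correlations can achieve.

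## 4 Methods

The proofs are arranged as follows.

- Sec. 4.1 expresses the loss as a distance.
- Sec. 4.2 estimates the Hermite expansion of a threshold.
- Sec. 4.3 proves Proposition 2.
- Secs. 4.4 and 4.5 prove Theorem 1(a).
- Sec. 4.6 proves Theorems 1(b) and 3(c).
- Sec. 4.7 proves Theorem 3(a,b).

Angle brackets and $\Pr$ refer to trial-to-trial noise, and $\|F\|^2=\langle F^2\rangle$. The symbols $\mathbb E$ and $\mathbb P$ refer to the draw of the population and the signs. We write $\varphi$ for the standard normal density. The positive constants $c,C$ may change from line to line, but never depend on $n$, $I$, $\nu$ or $\Sigma_\xi$.

### 4.1 Information loss as a distance

For an admissible covariance, define

$$
X_i=\frac{\xi_i+\zeta_i}{\sigma_i},\qquad K_{ij}=\langle X_iX_j\rangle,\qquad Z=I^{-1/2}f'^{\,T}\Sigma_\xi^+\xi .
$$

Then $Z$ is a standard Gaussian vector in $\mathbb R^d$, and $\langle X_iZ\rangle=\rho_i$. At $s=0$ we have $y_i=\Theta(X_i-t_i)$. Bessel's inequality gives

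$$
|\rho_i-\rho_j|^2\le\|X_i-X_j\|^2=2(1-K_{ij}). \tag{7}
$$

The score of the input at $s=0$ is $\sqrt I\,Z$. Hence $\nabla\mu_i=\sqrt I\langle y_iZ\rangle$, and the score of the spike pattern is $\sqrt I\langle Z\,|\,y\rangle$. Let $V$ be the span of the centered responses $\tilde y_i=y_i-\langle y_i\rangle$. The formula for linear regression gives

$$
\ell=\frac1d\sum_{k=1}^d\operatorname{dist}^2(Z_k,V),\qquad
\ell_{\rm full}=\frac1d\big\langle|Z-\langle Z\,|\,y\rangle|^2\big\rangle. \tag{8}
$$

We will bound $\ell_1=\operatorname{dist}^2(Z_1,V)$. The other coordinates are handled identically.

Let $H_k$ be the orthonormal Hermite polynomials. They satisfy $\langle H_k(X_i)H_l(X_j)\rangle=K_{ij}^k$ if $k=l$, and the average vanishes otherwise [14]. Integration by parts gives

$$
v_i:=\frac{\tilde y_i}{\sqrt{\varphi(t_i)}}=\sum_{k\ge1}\psi_k(t_i)H_k(X_i),\qquad
\psi_k(t)=\sqrt{\frac{\varphi(t)}{k}}\,H_{k-1}(t).
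$$

For $S=\sum_ia_iv_i$, let $S_+$ be the sum of the terms of degree $k\ge2$.

**Lemma 4.** *Suppose that $\|S_+\|^2\ge\Lambda\big(\sum_i|a_i|\sqrt{\varphi(t_i)}\big)^2$ for all coefficients $a$. Then $\ell\ge\min\{1/2,\ \Lambda I/(4B^2)\}$.*

*Proof.* Let $S$ be the projection of $Z_1$ onto $V$. Since $Z_1$ has degree one, $\|S_+\|^2\le\|S-Z_1\|^2=\ell_1$. Also,

$$
1-\ell_1=\langle SZ_1\rangle=\sum_ia_i\rho_{i1}\sqrt{\varphi(t_i)}\le\frac B{\sqrt I}\sum_i|a_i|\sqrt{\varphi(t_i)}.
$$

Thus $\ell_1\ge\Lambda I(1-\ell_1)^2/B^2$, which gives the claim. ∎

### 4.2 Hermite estimates

Mehler's formula [14], written in terms of the $\psi_k$, states that for complex $|z|<1$,

$$
M(z):=\sum_{k\ge1}k\,\psi_k(t)\psi_k(t')z^k
=\frac{z}{\sqrt{2\pi(1-z^2)}}\exp\left[-\frac{1-z}{8(1+z)}(t+t')^2-\frac{1+z}{8(1-z)}(t-t')^2\right]. \tag{9}
$$

For an integer $m\ge1$ and $h>0$, define

$$
G^{m}_{ij}(h)=\sum_{k\ge2}k^me^{-kh}\psi_k(t_i)\psi_k(t_j)K_{ij}^k,\qquad
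\Delta_{ij}=\min_{\pm}\big|(\rho_i,t_i)\pm(\rho_j,t_j)\big|.
$$

**Lemma 5.** *Let $\varepsilon_0=(20e)^{-2}$. The following hold, with constants depending only on $m$.*

*(a) If $h\le\varepsilon_0/(1+t_i^2)$, then $G^m_{ii}(h)\ge c\,h^{1/2-m}$.*

*(b) If $k_0\ge1$, then $\sum_{k>k_0}\psi_k(t)^2\ge c\,[k_0(1+t^2)]^{-1/2}$.*

*(c) If $h\le2$, then $|G^m_{ij}(h)|\le C\,(h+\Delta_{ij}^2)^{1/2-m}$ for all $i,j$.*

*Proof.* Setting $t'=t$ and $z=e^{-h}$ in (9) gives

$$
\gamma(h):=\sum_{k\ge1}k\psi_k(t)^2e^{-kh}=\frac{\exp[-\tfrac12t^2\tanh(h/2)]}{\sqrt{2\pi(e^{2h}-1)}}.
$$

Hence $\gamma(h)\le h^{-1/2}$ always, and $\gamma(h)\ge h^{-1/2}/10$ when $h\le1/(1+t^2)$. The terms with $k\le\varepsilon_0/h$ sum to at most $e\,\gamma(h/\varepsilon_0)\le h^{-1/2}/20$. Therefore

$$
\sum_{k>\varepsilon_0/h}k\psi_k(t)^2e^{-kh}\ge\frac{h^{-1/2}}{20}\qquad\text{for }h\le\frac{\varepsilon_0}{1+t^2}. \tag{10}
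$$

Every term in this sum has $k\ge2$ and $k^{m-1}\ge(\varepsilon_0/h)^{m-1}$, which proves (a). For (b), take $h=\varepsilon_0/[k_0(1+t^2)]$ in (10) and use $ke^{-kh}\le1/h$.

For (c), note that reversing the signs of $X_j$, $\rho_j$ and $t_j$ changes only the sign of $G^m_{ij}$. So we may assume $K_{ij}\ge0$. Put $z_0=e^{-h}K_{ij}$ and $\eta=1-z_0\in(0,1]$. Then $\eta\ge h/3$, and $\eta\ge|\rho_i-\rho_j|^2/2$ by (7). Consequently,

$$
h+\Delta_{ij}^2\le5\eta+(t_i-t_j)^2. \tag{11}
$$

On the disc $|z-z_0|\le\eta/2$ we have

$$
|1-z^2|\ge1-|z|^2\ge\frac\eta2,\qquad
\operatorname{Re}\frac{1-z}{1+z}\ge0,\qquad
\operatorname{Re}\frac{1+z}{1-z}=\frac{1-|z|^2}{|1-z|^2}\ge\frac2{9\eta}.
$$

So, with $t=t_i$ and $t'=t_j$, we have $|M(z)|\le\eta^{-1/2}e^{-(t_i-t_j)^2/(36\eta)}$ on this disc. The series for $G^m_{ij}(h)$, with its $k=1$ term restored, equals $(z\partial_z)^{m-1}M$ at $z_0$. By Cauchy's estimates, its absolute value is at most

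$$
C\eta^{1/2-m}e^{-(t_i-t_j)^2/(36\eta)}\le C\big(\eta+(t_i-t_j)^2\big)^{1/2-m}.
$$

By (11), this has the required form. The restored term is at most $e^{-(t_i^2+t_j^2)/4}$. It also obeys the required bound, because $h+\Delta_{ij}^2\le6+2(t_i^2+t_j^2)$. ∎

### 4.3 The cost of private noise

Under the hypothesis of Proposition 2, we can write $K=(1-\nu_0^2)K'+\nu_0^2\,\mathrm{Id}$, where $K'$ is a correlation matrix. Entrywise powers then satisfy

$$
K^{\circ k}=(1-\nu_0^2)^kK'^{\,\circ k}+\big[1-(1-\nu_0^2)^k\big]\mathrm{Id}.
$$

The first term is positive semi-definite, by the Schur product theorem. The bracket is at least $1-1/e$ when $k>\nu_0^{-2}$. Lemma 5(b) and the Cauchy–Schwarz inequality give

$$
\|S_+\|^2\ge c\,\nu_0\sum_i\frac{a_i^2}{\sqrt{1+t_i^2}}\ge\frac{c\,\nu_0}{n}\Big(\sum_i|a_i|\sqrt{\varphi(t_i)}\Big)^2,
$$

where we used $\varphi(t)\sqrt{1+t^2}\le1$. Lemma 4 completes the proof. ∎

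### 4.4 A lower bound for every covariance matrix

Set $m=d+3$ and $q=2m-1=2d+5$. The next lemma is deterministic, and its hypotheses do not involve the correlations.

**Lemma 6.** *There are $\varepsilon\in(0,1)$ and $c>0$, depending only on $d$, with the following property. Suppose that positive numbers $\delta_1,\dots,\delta_n$ satisfy*

$$
\delta_j\le\frac{\varepsilon}{1+|t_j|},\qquad\sum_{i\ne j}\Big(\frac{\delta_i}{\Delta_{ij}}\Big)^q\le\varepsilon\qquad\text{for every }j. \tag{12}
$$

*Then, for every admissible covariance and all coefficients $a$,*

$$
\|S_+\|^2\ge c\,\frac{(\sum_i|a_i|)^2}{\sum_i\delta_i^{-1}}.
$$

*Proof.* We build, for each cell, a test function that detects its step and nearly ignores the others. Take $\varepsilon^2\le\varepsilon_0$, and define

$$
F_i=\frac1{G^m_{ii}(\delta_i^2)}\sum_{k\ge2}k^me^{-k\delta_i^2}\psi_k(t_i)H_k(X_i).
$$

By Lemma 5(a), the denominator is at least $c\delta_i^{-q}$. By construction, $\langle F_iv_i\rangle=1$. For $i\ne j$, Lemma 5(c) gives

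$$
|\langle F_iv_j\rangle|=\frac{|G^m_{ij}(\delta_i^2)|}{G^m_{ii}(\delta_i^2)}\le C\Big(\frac{\delta_i}{\Delta_{ij}}\Big)^q. \tag{13}
$$

Applying Lemma 5(c) to $G^{2m}_{ij}(\delta_i^2+\delta_j^2)$ gives

$$
|\langle F_iF_j\rangle|\le\frac{C(\delta_i\delta_j)^q}{(\delta_i^2+\delta_j^2+\Delta_{ij}^2)^{q+1/2}}
\le\frac C{\delta_j}\times
\begin{cases}1,&i=j,\\ (\delta_i/\Delta_{ij})^q,&i\ne j.\end{cases} \tag{14}
$$

For $i\neq j$, we used that the denominator is at least $\Delta_{ij}^q\delta_j^{q+1}$. None of these constants depends on $\varepsilon$.

Let $F=\sum_i\operatorname{sgn}(a_i)F_i$. By (12) and (14), $\|F\|^2\le C\sum_j\delta_j^{-1}$. Since $F$ contains only terms of degree at least two, (12) and (13) give

$$
\langle FS_+\rangle=\langle FS\rangle\ge(1-C\varepsilon)\sum_j|a_j|.
$$

Choose $\varepsilon$ so that $C\varepsilon\le1/2$, and apply the Cauchy–Schwarz inequality. ∎

### 4.5 Length scales in a random population

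We now find $\delta_i$ that satisfy (12) and are typically of order $\lambda$, even though some cells lie much closer together than that. Put $D_{ij}=\Delta_{ij}/\lambda$, which is almost surely positive for $i\ne j$. Define

$$
T_j=\sum_{k\ne j}D_{kj}^{-(d+2)},\qquad
R_i=\max_{j\ne i}\big(T_jD_{ij}^{-(d+3)}\big)^{1/q},\qquad
\delta_i=\frac{\varepsilon}{\max\{R_i/\lambda,\ 1+|t_i|\}}.
$$

The first condition in (12) holds by definition. For the second,

$$
\sum_{i\ne j}\Big(\frac{\delta_i}{\Delta_{ij}}\Big)^q\le\varepsilon^q\sum_{i\ne j}(R_iD_{ij})^{-q}\le\varepsilon^q\sum_{i\ne j}\frac{D_{ij}^{-(d+2)}}{T_j}=\varepsilon^q .
$$

It remains to show that $\mathbb ER_i\le C$. By (H1), the density of $(\rho_k,t_k)$ is at most $CI^{d/2}$, and $nI^{d/2}\lambda^{d+1}=1$. So, conditionally on cell $j$, every measurable $g\ge0$ satisfies

$$
\mathbb E\sum_{k\ne j}g(D_{kj})\le C\int_0^\infty g(r)\,r^d\,dr. \tag{15}
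$$

Fix $i\ne j$, and write $T_j=D_{ij}^{-(d+2)}+T_{ij}'$. Condition on cells $i$ and $j$. For $w>0$, let $r_w=w^{-1/(d+2)}$. If $T'_{ij}>w$, then either some remaining cell has $D_{kj}<r_w$, or the cells with $D_{kj}\ge r_w$ contribute more than $w$. By (15) and Markov's inequality,

$$
\mathbb P(T_{ij}'>w)\le Cr_w^{d+1}+\frac{C}{w\,r_w}\le Cw^{-(d+1)/(d+2)}.
$$

Now let $x\ge1$. If $R_i>x$, then for some $j$ either $D_{ij}<2/x$ or $T'_{ij}>x^qD_{ij}^{d+3}/2$. Summing over $j$, and using (15) centered at cell $i$, gives

$$
\mathbb P(R_i>x)\le Cx^{-(d+1)}+C\int_0^\infty\min\Big\{1,\ \big(x^qr^{d+3}\big)^{-\frac{d+1}{d+2}}\Big\}\,r^d\,dr.
$$

The integral converges because $d+3>d+2$. Rescaling $r$ shows that it equals $Cx^{-q(d+1)/(d+3)}$, which is at most $Cx^{-(d+1)}$. Since $d\ge1$, it follows that $\mathbb ER_i\le C$.

Because $\lambda\le C$ and $\mathbb E|t_i|<\infty$, we obtain $\mathbb E\sum_i\delta_i^{-1}\le Cn/\lambda$. Hence $\sum_i\delta_i^{-1}\le Cn/(\beta\lambda)$ with probability at least $1-\beta/2$. This event depends only on the population. On it, Lemmas 6 and 4, together with $\varphi\le1$, give

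$$
\ell\ge c\beta\min\{1,\ I\lambda/n\}
$$

for all admissible covariances at once.

If $\nu>0$, Proposition 2 also applies, with $\nu_0=\nu$. Taking the larger of the two bounds and using (6) proves Theorem 1(a). ∎

### 4.6 Performance of the code with one extra mode

The code (3) can be realized as

$$
X_i=\rho_i\cdot Z+\chi_i\tau_iU+\nu\chi_i'N_i,\qquad\tau_i=\sqrt{1-\nu^2-|\rho_i|^2}.
$$

Here $U$, the $N_i$ and the coordinates of $Z$ are independent standard Gaussians. The $\chi_i'$ are further independent signs. They do not change the model, but they simplify the averaging below.

For $n\ge d+1$, the vectors $(\rho_i,\chi_i\tau_i)$ almost surely span $\mathbb R^{d+1}$. Observing $x$ is then equivalent to observing $(Z+\sqrt I\,s,\ U)$. So the code is admissible, and $Z$ is the variable defined in Sec. 4.1.

We construct a readout in which half of the cells estimate $Z_1$ and the other half correct their errors. This follows the variance reduction idea of Makovoz [6] and the use of nearest neighbors as control variates [15].

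**An unbiased combination.** Let $\alpha$ be a bounded function supported on $J$, with $\int\alpha(b)\,b\,db=(1,0,\dots,0)$. A linear function restricted to $J$ will do. Set

$$
Y_i=\frac{\sqrt I\,\alpha(b_i)}{p(b_i,t_i)}\,\tilde y_i\in V.
$$

For a standard Gaussian $X$, we have $\int[\Theta(X-t)-\Pr(X\ge t)]\,dt=X$. Averaging over $t_i$, then over the signs, and then over $b_i$ therefore gives $\mathbb EY_i=Z_1$.

Let $V_0$ be the span of the $\tilde y_j$ with $j\le n_0=\lfloor n/2\rfloor$, and let $Q$ be the orthogonal projection onto $V_0^\perp$. The random variable

$$
(Z_1-QZ_1)+\frac1{n-n_0}\sum_{i>n_0}QY_i
$$

lies in $V$. It differs from $Z_1$ by the average of the terms $Q(Y_i-Z_1)$. Given the first $n_0$ cells, these terms are independent and have mean zero under $\mathbb E$. Therefore

$$
\mathbb E\,\ell_1\le\frac2n\max_{i>n_0}\mathbb E\|QY_i\|^2. \tag{16}
$$

**Comparison with a neighbor.** Fix $i>n_0$. Suppose that some $j\le n_0$ has $\chi_j=\chi_i$ and

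$$
r_{ij}:=\max\{|\rho_i-\rho_j|,\ |t_i-t_j|\}\le1.
$$

Since $|\rho_i|,|\rho_j|,\nu\le1/2$, we have $|\tau_i-\tau_j|\le r_{ij}$. Hence $\|X_i-X_j\|\le2(r_{ij}+\nu)$ and $\arccos K_{ij}\le\pi(r_{ij}+\nu)$.

The derivative of a bivariate normal orthant probability with respect to the correlation is the density at the corner [16]. It follows that

$$
\Pr\big[\Theta(X_i-t_i)\ne\Theta(X_j-t_i)\big]=\int_{K_{ij}}^1\frac{e^{-t_i^2/(1+z)}}{\pi\sqrt{1-z^2}}\,dz\le e^{-t_i^2/2}(r_{ij}+\nu).
$$

The probability that $X_j$ lies between $t_i$ and $t_j$ is at most $r_{ij}e^{|t_i|-t_i^2/2}$. Now $\|Q\tilde y_i\|^2\le\Pr(y_i\ne y_j)$, and in any case $\|Q\tilde y_i\|^2\le\|\tilde y_i\|^2\le e^{-t_i^2/2}$. Thus

$$
\|Q\tilde y_i\|^2\le2e^{|t_i|-t_i^2/2}(\nu+r_i), \tag{17}
$$

where $r_i$ is the minimum of $1$ and the $r_{ij}$ over all $j\le n_0$ with $\chi_j=\chi_i$.

**Distance to the nearest neighbor.** Condition on cell $i$, with $b_i\in J$, and put $w=e^{-(|t_i|+1)^2/8}$. Let $0<x<1$. By (H2), each $j\le n_0$ has $\chi_j=\chi_i$ and $r_{ij}\le x$ with probability at least $c\,w\,x\min\{1,x\sqrt I\}^d$. So the conditional mean of $r_i$ is at most

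$$
\int_0^\infty\Big(e^{-cnwx}+e^{-cnwI^{d/2}x^{d+1}}\Big)dx\le\frac Cw\Big(\frac1n+\lambda\Big). \tag{18}
$$

Combining (17), (18) and (H2),

$$
\mathbb E\|QY_i\|^2\le CI\Big(\nu+\frac1n+\lambda\Big)\int e^{t^2/8}\,e^{(|t|+1)^2/8}\,e^{|t|-t^2/2}\,dt.
$$

The integral is finite. If $I\le n^2$, then $1/n\le\lambda$, and (16) gives $\mathbb E\,\ell\le CI(\nu+\lambda)/n$. If $I>n^2$, then $\mathcal L=1$. Since $\ell\le1$ always, in both cases $\mathbb E\,\ell\le C\mathcal L$. Markov's inequality, with failure probability $\beta/2$, proves Theorem 1(b). ∎

**Homogeneous populations.** For Theorem 3(c), take $Y_i=\sqrt I\,\tilde y_i/[B\,p(t_i)]$, which again has mean $Z_1$. All the $\rho_i$ are now equal, so the bound in (18) becomes $C/(nw)$. The same calculation gives $\mathbb E\operatorname{dist}^2(Z_1,V)\le CI/n^2$. The code is admissible whenever both signs occur. This event has probability at least $1/2$, so conditioning on it at most doubles the bound. ∎

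### 4.7 Nonlinear readouts

**Lower bound.** The variables $X_i-\rho_{i1}Z_1$ are jointly independent of $Z_1$, and each has variance at least $3/4$. Condition on them, and let $Z_1$ run through $[-1,1]$. Cell $i$ switches at most once, and the probability that it switches is at most $B/\sqrt I$.

With probability at least $1/2$, the spike pattern therefore divides $[-1,1]$ into at most $N=1+2nB/\sqrt I$ intervals of constancy. A function that is constant on each interval has integrated squared distance at least $2/(3N^2)$ from the identity. Hence every estimator of $Z_1$ has mean squared error at least $\varphi(1)/(3N^2)$. By (8), this proves Theorem 3(a). ∎

**Upper bound.** Choose cubes $J_1,\dots,J_d\subset J$ around $d$ linearly independent vectors. If the cubes are small enough, then for every $z\in\mathbb R^d$ there is a $k$ such that either $b\cdot z\ge c|z|$ throughout $J_k$, or $b\cdot z\le-c|z|$ throughout $J_k$.

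Fix a trial, that is, a value of $G=(Z,U)$. Form $4d$ classes of cells, according to the cube containing $b_i$, the sign $\chi_i$, and whether the cell is active or silent. In each class, find the smallest value of $|X_i-t_i|$. Let $\Gamma$ be the largest of these minima, with $\Gamma=\infty$ if a class is empty.

Suppose that $G+(z,u)$ produces the same spike pattern, and that $b\cdot z\ge c|z|$ on $J_k$. Take the silent cell nearest to threshold in $J_k$ whose sign satisfies $\chi_iu\ge0$. Its drive rises by at least $c|z|/\sqrt I$, yet it stays silent. Therefore $|z|\le C\sqrt I\,\Gamma$. The other case is the same, using an active cell with $\chi_iu\le0$. It follows that

$$
|Z-\langle Z\,|\,y\rangle|\le C\sqrt I\,\Gamma. \tag{19}
$$

Since $|X_i|\le|G|$, hypothesis (H2) gives, for fixed $G$ and $0<x\le1$,

$$
\mathbb P(\Gamma>x)\le4d\,e^{-cnwx},\qquad w=e^{-(|G|+1)^2/8}.
$$

Thus $\mathbb E[\Gamma^2;\ \Gamma\le1]\le C(nw)^{-2}$ and $\mathbb P(\Gamma>1)\le C(nw)^{-3}$. Both bounds can be averaged over trials, because $\langle w^{-3}\rangle<\infty$.

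By (19), the event $\Gamma\le1$ contributes at most $CI/n^2$ to $\mathbb E\,\ell_{\rm full}$. The sixth moment of $Z-\langle Z\,|\,y\rangle$ is bounded by a constant, by Jensen's inequality. Hölder's inequality then bounds the contribution of $\Gamma>1$ by $C(n^{-3})^{2/3}\le CI/n^2$. This proves Theorem 3(b). ∎
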